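# Hubs Cost Less: The Height of Shortest-Path Trees in Simple Graphs with Random Edge Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many edges a shortest path of weight $\ell$ can have in an arbitrary simple directed graph with $n$ nodes, $m$ edges, and independent edge weights uniform in $[0,1]$. We prove that, with high probability, the number is
$$\mathcal{O}\big(\min\{(n\ell\log n)^{1/2},\ (m\ell^2\log n)^{1/3}\}+\log n\big),$$
whatever the degrees are. For $m\ge n$, $1\le\ell\le n^{1-\epsilon}$ and fixed $\epsilon>0$, this is tight up to a constant factor. We also give a bound in terms of the in-degree sequence, and a PRAM algorithm that attains it up to logarithmic factors. If the expected maximum shortest-path weight is polylogarithmic, the algorithm solves the single-source shortest-path problem with linear average-case work in $\tilde{\mathcal{O}}(\min\{n^{1/2},m^{1/3}\})$ average-case time. For power-law in-degrees with exponent $\beta$, the time is $\tilde{\mathcal{O}}(n^{1/(\beta+1)})$. The corresponding bounds of Meyer (2002) are $\tilde{\mathcal{O}}(m^{1/2})$ and $\tilde{\mathcal{O}}(n^{1/\beta})$.

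## 1 Introduction

In the *single-source shortest-path problem* (SSSP) we are given a directed graph $G=(V,E)$ with $n$ nodes and $m$ edges, nonnegative weights $c(e)$, and a source $s$. The task is to find the distance $\mathrm{dist}(v)=\mathrm{dist}(s,v)$ of each node. Let $\mathcal{L}$ be the largest finite distance from $s$. Let $\mathcal{H}$ be the *height* of the shortest-path tree, that is, the largest number of edges on a shortest path from $s$.

We use the average-case model in which the graph is arbitrary and the weights are independent and uniform in $[0,1]$. We call these *random edge weights*. All graphs are *simple*: there are no loops or parallel edges, although both $(u,v)$ and $(v,u)$ may be present. Parallel algorithms are measured by their time and work on a CRCW PRAM. The notation $\tilde{\mathcal{O}}$ hides powers of $\log n$.

Many parallel SSSP algorithms proceed in *phases*, each of which relaxes some edges of $G$ simultaneously. Such a *relaxation algorithm* needs at least $\mathcal{H}$ phases. Its average-case analysis therefore has to bound the number of edges on a path in terms of the weight of the path. Nodes of high degree are the obstacle, since they offer very light edges. This paper asks how much they can really cost.

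### 1.1 Previous Work.

The $\Delta$-stepping algorithm of Meyer and Sanders [15, 16] takes $\tilde{\mathcal{O}}(1+d\cdot\mathbf{E}[\mathcal{L}])$ time with step-width $\Delta=1/d$, where $d$ is the maximum degree. Meyer [12, 14] showed that a few nodes of high degree can be tolerated. Let $V_i$ be the set of nodes with in-degree at least $2^i$. His algorithm **PIS-SP** [14] needs average-case time
$$T=\mathcal{O}\big(\log^2 n\cdot\min_i\{2^i\,\mathbf{E}[\mathcal{L}]+|V_i|\}\big) \tag{1}$$
and $\mathcal{O}(n+m+T)$ work. For constant $\mathcal{L}$, the minimum in (1) can be of order $\sqrt m$. Later stepping algorithms have been analyzed with the tree height as a parameter [8].

The number of edges on shortest paths is well understood for complete graphs [10] and for many random graphs [4]. For arbitrary graphs, the closest work is by Devroye, Dujmović, Frieze, Mehrabian, Morin and Reed [7]. They consider undirected graphs of unweighted diameter $\delta$ with exponential weights. They prove $\mathcal{H}=\mathcal{O}(d(\delta+\log n))$, and $\mathcal{H}=\mathcal{O}(\sqrt{kd}\,(\delta+\log n))$ for $k$-degenerate graphs. These bounds are tight in their own parameters, but they can exceed $n$ on dense graphs and $\sqrt n$ on planar graphs. Like (1), they come from a union bound over the paths of the graph.

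For worst-case polynomially bounded integer weights, SSSP can be solved with $\tilde{\mathcal{O}}(m)$ work in $n^{1/2+o(1)}$ time [5, 17]. Recent results [1, 9] lower the time to $(n^\omega/m)^{1/(2\omega-2)}n^{o(1)}$, where $\omega$ is the matrix multiplication exponent. For $m=\mathcal{O}(n)$ this is still $n^{1/2+o(1)}$.

### 1.2 New Results.

Bound (1) charges one unit to every node of $V_i$. We show that a node of in-degree $d_v$ need only be charged $\min\{1,d_v/4^i\}$, and that the total charge need never exceed $n/2^i$. Put
$$A_i=\frac1{4^i}\sum_{v\in V}\min\{d_v,2^i\},\qquad B_i=\frac1{4^i}\sum_{v\in V_i}\min\{d_v,4^i\},\qquad W_i=\min\{A_i,B_i\}.$$
Then
$$W_i\le\min\{|V_i|,\ n/2^i,\ m/4^i\}.$$

Our main result, Theorem 1, implies that with high probability every shortest path of weight $\ell$ has $\mathcal{O}(\log n\cdot\min_i\{2^i\ell+W_i+1\})$ edges. It also gives the bound displayed in the abstract.

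Theorem 2 shows that the bound in the abstract is tight in the range stated there, including its logarithms. It also treats prescribed in-degrees. Suppose that they are below $n/2$ and that the sequence $2^i|V_i|$ is unimodal, as it is for power laws. For $1\le \ell\le|V_1|/4$, the largest expected height among graphs with these in-degrees and $\mathbf{E}[\mathcal{L}]\le\ell$ is
$$\min_i\{2^i\ell+|V_i|/2^i\}$$
up to a factor $\mathcal{O}(\log^2n)$.

Theorem 3 replaces $|V_i|$ by $W_i+1$ in (1), at the price of two more logarithmic factors. On sparse graphs with polylogarithmic $\mathbf{E}[\mathcal{L}]$, this means linear work and $\tilde{\mathcal{O}}(n^{1/3})$ time, where both (1) and [9] have exponent $1/2$. The algorithms of [1, 9] need neither random weights nor small $\mathcal{L}$, and they remain faster on dense graphs.

A further consequence concerns unmodified $\Delta$-stepping. With $\Delta=\Theta(m^{-1/3})$ it performs a linear expected number of relaxations on every simple graph, even when $\Delta$ is far above $1/d$.

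The proof counts only those paths whose surrounding ball is small. Making a light path six times heavier can only shrink this ball, and it multiplies the probability of the configuration by six per edge. In a small ball of a simple graph there are too few paths to absorb this factor. Hence a light path with many edges forces a large ball, and distant parts of a shortest path need disjoint balls.

Section 2 fixes notation. Section 3 proves the upper and lower bounds, and Section 4 gives the algorithmic consequences. Section 5 lists open questions.

## 2 Preliminaries

We assume that $n$ is sufficiently large and write $\log$ for $\log_2$. The index $i$ ranges over $0,\dots,i_{\max}$, where $i_{\max}=\lceil\log n\rceil$. A bound holds *with high probability* (whp) if, for every fixed $\gamma\ge1$, it holds with probability at least $1-n^{-\gamma}$, with constants that depend on $\gamma$. Shortest paths are almost surely unique, and we ignore ties.

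### 2.1 Degree Parameters.

The sequences $A_i$, $B_i$ and $W_i$ are nonincreasing, and $W_{i_{\max}}=0$. Put $\mu_i=2^i|V_i|$. Comparing the contributions of each node to the two sides gives
$$4^iA_i\le\sum_{a\le i}\mu_a,\qquad 4^iB_i\le2\sum_{b\ge i}\mu_b. \tag{2}$$

We call an in-degree sequence *unimodal* if $\min\{\mu_a,\mu_b\}\le\kappa\mu_i$ whenever $a\le i\le b$, where $\kappa$ is a constant. In that case all terms of one of the two sums in (2) are at most $\kappa\mu_i$, so
$$W_i=\mathcal{O}(\log n\cdot|V_i|/2^i). \tag{3}$$

### 2.2 Buckets and Their Depths.

A *$\tau$-bucket* is an interval $I=[j\tau,(j+1)\tau)$ with integer $j\ge0$. Let $V(I)$ be the set of nodes whose distance from the source lies in $I$. The *depth* $h(I)$ is the largest number of edges on a path of the shortest-path tree that has all its nodes in $V(I)$. It is zero if $V(I)$ is empty.

Both the height of the tree and the number of phases of a bucket algorithm are bounded by sums of depths. We write $\tau_i=2^{-i}/32$.

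## 3 The Number of Edges on Shortest Paths

### 3.1 Stretching Light Paths.

Fix $D\ge1$ and $0<\tau\le1/6$, and put $r=6\tau$. Let $K$ be a simple directed graph on at most $n$ nodes with random edge weights.

**Definition 1** *The **ball** $Y_K(U)$ of a node set $U$ consists of the nodes at distance at most $r$ from $U$ in $K$. The **mass** of a node $y$ is*
$$g_K(y)=\min\Big\{1,\ \sum_{(x,y)\in K}\big(\exp(-D\,c(x,y))+1/D\big)\Big\},$$
*and the mass of a set is the sum over its nodes. A **bundle** from $U\neq\emptyset$ is a set of node-disjoint simple paths, one starting at each node of $U$. Paths without edges are allowed. A bundle is **short** if its total weight is at most $\tau$.*

The following lemma is the core of the paper. Modifying weights and comparing probabilities is a familiar technique in first-passage percolation [3, 6]. Conditioning on a shortest-path tree is also standard, see [18].

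**Lemma 1** *Fix a set $U$ of $p\ge1$ nodes, an integer $k\ge0$, and $\theta\ge D$. The probability that $p+g_K(Y_K(U))\le\theta$ and that there is a short bundle from $U$ with $k$ edges is at most $n^{2p}\exp(\theta r-k)$.*

**Proof:** Write $Y=Y_K(U)$, and let $\mathcal{A}$ be the event $p+g_K(Y)\le\theta$. Increasing weights can only shrink $Y$ and lower the masses, so it preserves $\mathcal{A}$.

Fix a bundle $\Pi$ from $U$ with $k$ edges, and multiply the weights of its edges by 6. This map is injective and multiplies volumes by $6^k$. As $r\le1$, it sends the event $\{c(\Pi)\le\tau\}\cap\mathcal{A}$ into the event $\{c(\Pi)\le r\}\cap\mathcal{A}$. Summing over $\Pi$, the probability in the lemma is at most
$$6^{-k}\,\mathbf{E}[N\cdot\mathbf 1_{\mathcal{A}}], \tag{4}$$
where $N$ counts the bundles from $U$ with $k$ edges and weight at most $r$. All these bundles lie inside $Y$.

Condition on the shortest-path forest $F$ that is rooted at $U$ and spans $Y$, and on the weights of its edges. Let $t(y)$ be the distance of $y\in Y$ from $U$. The only constraints on the remaining weights concern edges $(x,y)\notin F$ with $x\in Y$. They are
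$$c(x,y)\ge t(y)-t(x)\ \text{ if } y\in Y,\qquad c(x,y)>r-t(x)\ \text{ if } y\notin Y.$$
Each is a lower bound on a single weight. Thus the weights outside $F$ remain independent, and each is stochastically at least uniform. In particular, the conditional expectation of $\exp(-\theta c(e))$ is at most $1/\theta$ for $e\notin F$.

Put $a(e)=\exp(-D\,c(e))$ for $e\in F$, and $a(e)=1/\theta$ otherwise. Since $\mathbf 1_{c(\Pi)\le r}\le\exp(\theta r-\theta c(\Pi))$ and $\theta\ge D$, the conditional expectation of $N$ is at most
$$\exp(\theta r)\sum_\Pi\prod_{e\in\Pi}a(e). \tag{5}$$
The sum ranges over all bundles from $U$ with $k$ edges inside $Y$.

Define $f(y)=1$ for $y\in U$. For $y\in Y\setminus U$, let $e_y$ be its incoming forest edge, let $d_K(y)$ be its in-degree in $K$, and put
$$f(y)=\min\{1,\ a(e_y)+d_K(y)/D\}\le g_K(y).$$
The function $f$ is determined by our conditioning, and $\mathcal{A}$ implies $\sum_{y\in Y}f(y)\le\theta$. So it suffices to bound (5) when this inequality holds. We claim that then, for all $y\in Y$,
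$$\sum_{x\in Y:\,(x,y)\in K}f(x)\,a(x,y)\le2f(y). \tag{6}$$
The forest edge into $y$, if there is one, contributes at most $a(e_y)\le f(y)$. The other edges contribute at most $d_K(y)/\theta\le d_K(y)/D$. Because $K$ is simple, they also contribute at most $\theta^{-1}\sum_{x\in Y}f(x)\le1$. Their total is therefore at most $f(y)$, which proves (6).

Fix $u\in U$. By (6) and induction on $j$, the products $\prod a(e)$ over the walks of $j$ edges from $u$ to $y$ inside $Y$ sum to at most $2^jf(y)$. Over all end nodes they sum to at most $n2^j$. There are at most $n^p$ ways to distribute $k$ edges among $p$ simple paths. Hence (5) is at most $\exp(\theta r)\,n^{2p}2^k$. Inserting this into (4) gives the lemma, since $3^{-k}\le\exp(-k)$. $\square$

### 3.2 Disjoint Balls.

**Definition 2** *A sequence $\Pi_1,\dots,\Pi_J$ of short bundles in $K$ is **separated** if $\mathrm{dist}_K(x,y)>r$ whenever $x$ lies on $\Pi_a$, $y$ lies on $\Pi_b$, and $a<b$.*

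**Lemma 2** *Whp, every separated sequence of $J$ bundles in $K$, with $p$ paths and $k$ edges altogether, satisfies*
$$k\le\mathcal{O}(p\log n)+rDJ+r\cdot g_K(Y_K(U)),$$
*where $U$ is the set of all its start nodes.*

**Proof:** A *pattern* is a sequence of triples $(U_a,k_a,z_a)$, $1\le a\le J$. Here $U_a$ is a nonempty node set, and $0\le k_a<n$ and $0\le z_a\le n$ are integers. Put $\theta_a=D+|U_a|+z_a$. The number of patterns with $\sum|U_a|=p$ is at most $(2n)^p(n(n+1))^p\le n^{5p}$.

For a fixed pattern, remove balls one after another:
$$K_1=K,\qquad Y_a=Y_{K_a}(U_a),\qquad K_{a+1}=K_a-Y_a.$$
Step $a$ *succeeds* if $U_a$ is contained in $K_a$, the graph $K_a$ has a short bundle from $U_a$ with $k_a$ edges, and $g_{K_a}(Y_a)\le z_a$. We stop at the first failure.

Consider the event that the first $a-1$ steps succeed and produce given sets $Y_1,\dots,Y_{a-1}$. It depends only on edges with an endpoint in these sets. Conditioned on it, $K_a$ is a fixed graph with random edge weights. By Lemma 1, all steps succeed with probability at most
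$$n^{2p}\exp\Big(r\sum_a\theta_a-\sum_a k_a\Big).$$
Consequently, the probability that some pattern with $\sum k_a\ge r\sum\theta_a+(\gamma+8)p\ln n$ succeeds is at most $\sum_{p\ge1}n^{-(\gamma+1)p}\le n^{-\gamma}$. Assume that no such pattern succeeds.

Given a separated sequence, let $U_a$ be the set of start nodes of $\Pi_a$ and $k_a$ its number of edges. Every node of $Y_a$ is within distance $r$ from $U_a$ in $K$. By separation, $\Pi_b$ avoids $Y_1,\dots,Y_{b-1}$ and hence lies in $K_b$. So the pattern with $z_a=\lceil g_{K_a}(Y_a)\rceil$ succeeds.

The sets $Y_a$ are disjoint subsets of $Y_K(U)$, and $g_{K_a}\le g_K$. Therefore $\sum\theta_a\le DJ+2p+g_K(Y_K(U))$, and the claim follows. $\square$

We need two estimates for the last term of Lemma 2. The second follows light edges backwards, as Meyer does with degree-weight balanced paths [14].

**Lemma 3** *Fix $i$. The following statements hold whp.*

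*(a) For $D=2^i$ we have $g_G(V)=\mathcal{O}(2^iA_i+\log n)$.*

*(b) Fix $r\le2^{-i}/4$. Let $G'=G-V_{2i}$ and $\sigma=\sum_{v\in V_i\setminus V_{2i}}d_v$. For every nonempty node set $U$ of $G'$, at most $\mathcal{O}(|U|\log n)+4r\sigma$ nodes have a path of weight at most $r$ to $U$ in $G'$.*

**Proof:** (a) The masses lie in $[0,1]$. They are independent, because they depend on disjoint sets of edges. Moreover $\mathbf{E}[g_G(y)]\le\min\{1,2d_y/D\}$, so $\mathbf{E}[g_G(V)]\le2^{i+1}A_i$. A Chernoff bound gives the claim.

(b) Fix $U$ and search backwards from it in $G'$. Process the discovered nodes one at a time. Processing $y$ reveals its incoming weights and discovers the tails of the $\xi_y$ edges that have weight at most $r$. Let $Y$ be the final set of discovered nodes. It contains all the nodes we have to count.

Given the past, $\mathbf{E}[\exp(\xi_y)]\le\exp(2rd_y)$. Thus $\exp(\sum(\xi_y-2rd_y))$, summed over the nodes processed so far, is a supermartingale. By Markov's inequality, with probability at least $1-\exp(-x)$,
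$$|Y|\le|U|+\sum_{y\in Y}\xi_y\le|U|+x+2r\sum_{y\in Y}d_y\le|U|+x+|Y|/2+2r\sigma.$$
The last step uses $2rd_y\le1/2$ for $y\notin V_i$. Take $x=(\gamma+2)|U|\ln n$ and sum the failure probabilities over all $U$. $\square$

### 3.3 The Total Depth of the Buckets.

**Lemma 4** *Fix $i$ and $\tau\le1/6$. Whp, for every source and every collection of distinct $\tau$-buckets $I_1,\dots,I_J$,*
$$\sum_a h(I_a)=\mathcal{O}\big(J(\log n+2^i\tau)+2^i\tau A_i\big). \tag{7}$$
*If $\tau=\tau_i$, then also*
$$\sum_a h(I_a)=\mathcal{O}\big((J+B_i)\log n\big). \tag{8}$$

**Proof:** Discard the buckets that contain no node. At the cost of a factor 7, assume that the indices of the others are congruent modulo 7. List them in increasing order. In $V(I_a)$ choose a tree path $P_a$ with $h(I_a)$ edges. Its weight is less than $\tau$. If $x\in P_a$, $y\in P_b$ and $a<b$, then
$$\mathrm{dist}(x,y)\ge\mathrm{dist}(s,y)-\mathrm{dist}(s,x)>6\tau=r.$$
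So $P_1,\dots,P_J$ is a separated sequence of one-path bundles. Lemma 2, with $K=G$ and $D=2^i$, and Lemma 3(a) give (7). Neither lemma refers to the source.

For (8), delete the nodes of $V_{2i}$ from the paths. The paths are disjoint, so this removes at most $2|V_{2i}|$ edges and leaves $p\le J+|V_{2i}|$ pieces. The pieces of $P_a$, if there are any, form a short bundle in $G'$.

Let $K$ be $G'$ with all edges reversed. The reversed bundles, listed in decreasing order of $a$, are separated in $K$. Apply Lemma 2 with $D=1$, and bound the mass of the ball by its number of nodes. Since $r=6\tau_i\le2^{-i}/4$, Lemma 3(b) bounds this number. The pieces therefore have $\mathcal{O}(p\log n+r^2\sigma)$ edges in total. Now (8) follows from $B_i=|V_{2i}|+\sigma/4^i$. $\square$

**Theorem 1** *Let $G$ be a simple directed graph with random edge weights. Whp, for every $i$, every shortest path of $G$ has at most*
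$$\mathcal{O}\big(2^i\ell+(A_i+1)\log n\big)\quad\text{and at most}\quad\mathcal{O}\big((2^i\ell+B_i+1)\log n\big)$$
*edges, where $\ell$ is its weight. In particular, its number of edges is*
$$\mathcal{O}\big(\min\{(n\ell\log n)^{1/2},\ (m\ell^2\log n)^{1/3}\}+\log n\big). \tag{9}$$

**Proof:** Take the first node of the path as the source. The path meets $J\le\ell/\tau+1$ buckets of width $\tau$, and it has at most $J+\sum h(I_a)$ edges. We use Lemmas 3 and 4 for only $\mathcal{O}(\log n)$ choices of the parameters.

The second bound follows from (8). If $2^i\ge6\log n$, the first follows from (7) with $\tau=2^{-i}\log n$.

Suppose $2^i<6\log n$. At most $2^i\ell$ edges of the path are heavier than $2^{-i}$. The other edges end in distinct nodes of mass at least $\exp(-1)$, for $D=2^i$. By Lemma 3(a), there are $\mathcal{O}(2^iA_i+\log n)=\mathcal{O}((A_i+1)\log n)$ of them. So the first bound holds in this case too.

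For (9), use $A_i\le\min\{n/2^i,m/4^i\}$. Let $2^i$ be the least power of two that is at least
$$D^*=\min\{(n\log n/\ell)^{1/2},\ (m\log n/\ell)^{1/3}\}.$$
If this requires $i>i_{\max}$, take $i=i_{\max}$ instead, where $A_i\le1$. If $D^*<1$, then $\ell D^*\ge\min\{n,m\}$ and (9) is trivial. $\square$

Since $\mathcal{H}<n$ and the bounds are concave in $\ell$, they also hold for $\mathbf{E}[\mathcal{H}]$ with $\ell=\mathbf{E}[\mathcal{L}]$.

The assumption that $G$ is simple cannot be dropped. A path with $\sqrt m$ links, each consisting of $\sqrt m$ parallel edges, has $\mathbf{E}[\mathcal{L}]\le1$ and $\mathcal{H}=\sqrt m$.

### 3.4 Matching Lower Bounds.

The extremal graphs are chains of cliques. The estimates for a single clique are classical [10], and we include the short calculation.

**Lemma 5** *For every integer $i\ge1$ and every $\ell\ge1$ there is a simple directed graph with a source such that $\mathbf{E}[\mathcal{L}]\le\ell$ and $\mathbf{E}[\mathcal{H}]\ge2^i\ell/160$. It has at most $4^i\ell/(2i)$ nodes, at most $8^i\ell/(2i)$ edges, and in-degrees below $2^i$.*

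**Proof:** Put $D=2^i$ and $q=\lfloor D\ell/(2i)\rfloor\ge D\ell/(4i)$. A *block* is a complete directed graph on $D$ nodes with distinct entry and exit nodes, from which the edges into the entry are removed. Chain $q$ blocks by identifying each exit with the next entry. The source is the first entry. The size and degree bounds are immediate.

Uniform weights are stochastically dominated by exponential weights of mean one. With exponential weights, Dijkstra's algorithm started at the entry of a block has an expected distance gap of $1/(j(D-j))$ between its $j$-th and $(j+1)$-st nodes. The expected largest distance from the entry within a block is therefore at most
$$\sum_{j=1}^{D-1}\frac1{j(D-j)}\le\frac{2i}D.$$
This gives $\mathbf{E}[\mathcal{L}]\le\ell$. It also shows that the exit is within distance $4i/D$ of the entry with probability at least $1/2$.

A block has at most $D^{j-1}$ entry–exit paths with $j$ edges. Each has weight at most $w$ with probability at most $w^j/j!$. Hence the probability that some such path has at most $i/10$ edges and weight at most $4i/D$ is bounded by
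$$2^{-i}\sum_{1\le j\le i/10}\frac{(4i)^j}{j!}\le2^{-i}\,16^{i/10}\exp(i/4).$$
The left side is zero for $i<10$, and the right side is below $1/4$ for $i\ge10$. So, with probability at least $1/4$, the shortest path through the block has more than $i/10$ edges. Thus $\mathbf{E}[\mathcal{H}]\ge qi/40$. $\square$

**Theorem 2** *(a) Fix $0<\epsilon<1$. For sufficiently large $n$, $m\ge n$, and $1\le\ell\le n^{1-\epsilon}$, consider the simple directed graphs with $n$ nodes, at most $m$ edges, and $\mathbf{E}[\mathcal{L}]\le\ell$. The maximum of $\mathbf{E}[\mathcal{H}]$ among them is*
$$\Theta\big(\min\{(n\ell\log n)^{1/2},\ (m\ell^2\log n)^{1/3}\}\big).$$

*(b) Fix any in-degree sequence with entries below $n/2$. Let $1\le\ell\le|V_1|/4$ and $M=\min_i\{2^i\ell+|V_i|/2^i\}$. Some simple directed graph with these in-degrees has $\mathbf{E}[\mathcal{L}]\le\ell$ and $\mathbf{E}[\mathcal{H}]=\Omega(M)$. If the sequence is unimodal, then every simple directed graph with these in-degrees and $\mathbf{E}[\mathcal{L}]\le\ell$ has $\mathbf{E}[\mathcal{H}]=\mathcal{O}(M\log^2n)$.*

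**Proof:** The upper bounds follow from Theorem 1 and (3).

(a) With $D^*$ as in the proof of Theorem 1, we have $D^*\ge n^{\epsilon/3}$. Choose $i$ with $\epsilon D^*/4<2^i\le\epsilon D^*/2$. For large $n$ we have $i\ge(\epsilon/4)\log n$. The graph of Lemma 5 then has at most $n$ nodes, at most $m$ edges, and expected height $\Omega(\ell D^*)$. Add isolated nodes.

(b) Let $i$ be the largest index with $|V_i|\ge4^i\ell$. Then $1\le i<i_{\max}$, and the index $i+1$ shows that $M\le2^{i+2}\ell$. The graph of Lemma 5 has at most $|V_i|/2$ nodes, so we can place it on nodes of $V_i$. At least $n/2$ nodes remain unused. Complete all in-degrees with edges that start at unused nodes. These nodes are unreachable from the source, so $\mathcal{L}$ and $\mathcal{H}$ do not change. $\square$

The upper bound in (b) needs some assumption on the sequence. Take $D+1$ nodes in a row, and join consecutive ones by $D^2$ disjoint paths of two edges each, a gadget used in [11]. Consecutive nodes of the row have expected distance $\mathcal{O}(1/D)$. Hence $\mathbf{E}[\mathcal{L}]=\mathcal{O}(1)$ and $\mathcal{H}=2D$, whereas $M=\mathcal{O}(\sqrt D)$. In this example nodes of in-degree $D^2$ really do cost one unit each at $2^i=D$, which is what $B_i$ charges them.

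### 3.5 Undirected Graphs and Exponential Weights.

Devroye et al. [7] grow a spanning tree from $s$ by repeatedly adding a uniformly random edge that has exactly one endpoint in the tree. The result is distributed as the shortest-path tree under exponential weights of mean one.

**Corollary 1** *Consider a connected simple undirected graph of unweighted diameter $\delta$. With probability $1-\mathcal{O}(1/n)$, the height of this tree satisfies (9) with $\ell=\delta+\log n$.*

**Proof:** Dijkstra's algorithm needs the weight of an undirected edge only when the first of its endpoints is scanned. So the joint law of the tree and the distances is unchanged if we replace every edge by two opposite edges with independent weights.

Apart from the stretching step, the proof of Theorem 1 uses only that the weights are independent and continuous, with $\mathbf{P}[c(e)\le x]\le x$ and $\mathbf{E}[\exp(-\theta c(e))]\le1/\theta$. Exponential weights have these properties. Stretching a short bundle now lowers the density by a factor of at most $\exp(5\tau)<3$, which affects only the constant in Lemma 2. So Theorem 1 remains valid.

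Finally, $\mathcal{L}\le2\delta+4\ln n$ with probability at least $1-1/n$ by [7, Lemma 3]. $\square$

For planar graphs of polylogarithmic diameter, for instance, the height is $\tilde{\mathcal{O}}(n^{1/3})$ regardless of the maximum degree.

## 4 Parallel Bucket Halving

**PIS-SP** itself does not achieve these bounds. Let $D$ nodes each have one incoming edge from $s$ and $D-1$ from unreachable nodes. Their distances are independent and uniform, so they occupy $\Omega(D)$ buckets of width $\Theta(1/D)$ on average. **PIS-SP** empties one of these buckets per phase. It thus needs $\Omega(\sqrt m)$ phases although $\mathcal{L}\le1$.

Our algorithm narrows a bucket only after the bucket has turned out to be deep. It combines the light edges of [15] with bucket splitting as in [13]. It needs no knowledge of $\mathcal{L}$ and does not use the degrees.

### 4.1 The Algorithm.

Let $\Delta=\tau_{i_0}$ with $i_0=\lceil2\log\log n\rceil$, so $\Delta=\Theta(1/\log^2n)$. An edge is *light* if its weight is below $\Delta$. A node is *active* if it has an outgoing light edge. To *scan* a node is to relax its outgoing light edges, where relaxing $(u,v)$ sets the tentative distance $\mathrm{tent}(v)$ to $\min\{\mathrm{tent}(v),\mathrm{tent}(u)+c(u,v)\}$.

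Each $\Delta$-bucket has a list of nodes, which may contain outdated entries. Let $R=\lceil C\log n\rceil$ for a sufficiently large constant $C$. The algorithm, called **PBH-SP**, is shown in Figure 1.

```
PBH-SP
  tent(s) := 0; tent(v) := ∞ for v ≠ s; put s on the list of [0,Δ)
  for I = [0,Δ), [Δ,2Δ), ... while some list is nonempty do
    Q := nodes on the list of I with tent in I; clear this list
    S := Solve(I, active nodes of Q)
    Z := nodes with tent in I among Q and the light successors of S
    relax all edges out of Z
    for each head v of these edges with tent(v) beyond I,
      put v on the list of the bucket containing tent(v)

Solve(I, Q)
  F := Q; S := Q
  while F ≠ ∅ do   /* at most R times, unless I has width τ_imax */
    scan all nodes of F in parallel                /* one phase */
    F := active nodes whose tent just decreased and now lies in I
    S := S ∪ F
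  if F = ∅ then return S
  split I into its lower half I1 and its upper half I2
  S1 := Solve(I1, nodes of S with tent in I1)
  S2 := Solve(I2, active nodes with tent in I2
                  among S and the light successors of S1)
  return S1 ∪ S2
```

**Figure 1. The bucket halving algorithm.**

We use the PRAM primitives of [14, Section 3.1], which rest on semi-sorting [2, 16] and prefix sums. They relax a set of edges, remove duplicates, or append items to their lists in $\mathcal{O}(\log n)$ expected time. The expected work is linear in the number of items, amortized over the doubling of arrays.

Call the state *ready for $a$* if every node $u$ with $\mathrm{dist}(u)<a$ satisfies three conditions:

- $\mathrm{tent}(u)=\mathrm{dist}(u)$;
- its light edges have been relaxed with this value;
- its other edges have also been relaxed with this value if its $\Delta$-bucket has been completed.

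**Lemma 6** *Let $I=[a,b)$. Suppose that Solve$(I,Q)$ is called in a state ready for $a$, and that $Q$ consists of all active nodes with tentative distance in $I$. Then the call scans only nodes of $V(I)$, returns the active nodes of $V(I)$, and leaves the state ready for $b$. Its loop runs for at most $h(I)+1$ phases, and it splits $I$ only if $h(I)\ge R$.*

**Proof:** Tentative distances are never below true distances, and distances below $a$ are already correct. So every node with tentative distance in $I$ belongs to $V(I)$.

For $v\in V(I)$, let $\langle v_0,\dots,v_t=v\rangle$ be the part of its tree path that lies in $V(I)$. Then $t\le h(I)$, and the edges of this part are light. Either $v_0=s$, or the parent of $v_0$ has distance below $a$. If the edge from this parent is not light, the parent lies in an earlier $\Delta$-bucket. In all cases $\mathrm{tent}(v_0)$ is correct at the time of the call.

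Imagine that the loop had no limit. By induction, $\mathrm{tent}(v_j)$ is correct after $j$ phases, and $v_j$, if active, is scanned with this value by phase $j+1$. Hence $F$ is empty after at most $h(I)+1$ phases. Once $F$ is empty, further phases would change nothing, so the state is then ready for $b$.

Throughout the loop, $S$ is the set of active nodes with tentative distance in $I$. This settles the case without a split. If $I$ is split, the first recursive call satisfies the hypothesis of the lemma. By induction on the width, that call changes tentative distances only at light successors of $S_1$. So the second call satisfies the hypothesis too, and the claims follow. $\square$

In the main loop we consequently have $Z=V(I)$. While $I$ is processed, tentative distances change only at heads of edges out of $Z$. Thus every node whose tentative distance lies in a later bucket is on the list of that bucket. By induction over the buckets, **PBH-SP** is correct.

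### 4.2 Performance for Random Edge Weights.

**Lemma 7** *Whp, for every $i$, at most $W_i$ buckets of width $\tau_i$ have depth at least $R$.*

**Proof:** Let $X_i$ be the number of these buckets. Applying (7) and (8) to them gives $X_iR\le C_1(X_i+W_i)\log n$ for a constant $C_1$. Choose $C\ge2C_1$. $\square$

**Theorem 3** *On simple directed graphs with random edge weights, **PBH-SP** solves SSSP on a CRCW PRAM in average-case time*
$$T=\mathcal{O}\big(\log^4n\cdot\min_i\{2^i\,\mathbf{E}[\mathcal{L}]+W_i+1\}\big)$$
*with $\mathcal{O}(n+m+T)$ average-case work.*

**Proof:** For any weights there are $\mathcal{O}(n^2)$ calls, each with at most $n$ phases that handle $\mathcal{O}(n^2)$ items. With $\gamma=6$, a failure of Lemma 7 therefore contributes $\mathcal{O}(1)$ to the expectations. Assume that its conclusion holds. Since $W_{i_{\max}}=0$, every call then runs at most $R$ phases, even at the smallest width.

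The main loop makes $\mathcal{O}((\mathcal{L}+1)\log^2n)$ calls. At width $\tau_j$, at most $\min\{\mathcal{L}/\tau_j+1,\,W_j\}$ buckets are split. Fix $i$, and use the first bound for $j<i$ and the second for $j\ge i$. As $W_j$ is nonincreasing, there are $\mathcal{O}(2^i\mathcal{L}+(W_i+1)\log n)$ splits. Each call takes $\mathcal{O}(R\log n)$ expected time apart from its recursive calls. This proves the time bound.

Let $\lambda(I)$ be the number of light edges out of $V(I)$. A call for $I$ handles at most $\lambda(I)$ active nodes. Its own expected work is therefore $\mathcal{O}(R\,\lambda(I))$, plus an overhead proportional to its time. Buckets of equal width are disjoint, and there are $\mathcal{O}(\log n)$ widths. The expected number of light edges is $\Delta m$. So all calls together need $\mathcal{O}(R\log n\cdot\Delta m+T)=\mathcal{O}(m+T)$ expected work.

The main loop relaxes each edge at most once and creates at most one list entry for it. $\square$

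A relaxation algorithm needs at least $\mathcal{H}$ phases. By Theorem 2, the number of phases of **PBH-SP** is thus optimal among such algorithms, up to logarithmic factors. This holds in the worst case over the graphs of Theorem 2(a), and over the graphs with any one unimodal in-degree sequence as in Theorem 2(b).

### 4.3 Buckets of Fixed Width.

For small $\mathcal{L}$, the exponent $1/3$ does not even require a new algorithm.

**Corollary 2** *Let $2^i$ be the least power of two that is at least $m^{1/3}$. On every simple directed graph with random edge weights, the $\Delta$-stepping algorithm of [15] with $\Delta=\tau_i$ performs on average $\mathcal{O}(n+m)$ relaxations in $\mathcal{O}(m^{1/3}(1+\mathbf{E}[\mathcal{L}]\log n)+\log n)$ phases.*

**Proof:** As in Lemma 6, a bucket $I$ needs at most $h(I)+1$ phases for the edges of weight below $\Delta$ that leave $V(I)$. One more phase relaxes the other edges that leave $V(I)$. Since $A_i\le m^{1/3}$, the bound on the phases follows from (7) with $J\le\mathcal{L}/\Delta+1$.

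With $J=1$, (7) shows that whp every bucket has depth $\mathcal{O}(m^{1/3}+\log n)$. This bounds how often any edge of weight below $\Delta$ is relaxed. On average there are at most $m^{2/3}$ such edges, and every other edge is relaxed at most once. $\square$

### 4.4 Performance Gain on Power Law Graphs.

Suppose that $|V_i|=\mathcal{O}(n\,2^{-i(\beta-1)})$ for all $i$ and a constant $\beta>1$, and that $\mathbf{E}[\mathcal{L}]$ is polylogarithmic. Use the first inequality of (2) if $\beta\le2$, and the second otherwise. In both cases $W_i=\mathcal{O}(n\,2^{-i\beta}\log n)$.

Taking $2^i\approx n^{1/(\beta+1)}$ in Theorem 3 gives $\tilde{\mathcal{O}}(n^{1/(\beta+1)})$ time with linear work, whereas (1) gives $\tilde{\mathcal{O}}(n^{1/\beta})$. For the value $\beta=2.1$ that [14] quotes for the Web graph, the exponent drops from about $0.476$ to about $0.323$.

Conversely, suppose that the in-degrees are below $n/2$ and that $|V_i|=\Theta(n\,2^{-i(\beta-1)})$ for $2^i\le n^{1/(\beta+1)}$. Theorem 2(b) gives a graph with these in-degrees, $\mathbf{E}[\mathcal{L}]\le1$, and $\mathbf{E}[\mathcal{H}]=\Omega(n^{1/(\beta+1)})$. Hence no relaxation algorithm can obtain a smaller exponent from the power law and a bound on $\mathcal{L}$ alone.

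## 5 Conclusions

We have determined the worst-case expected height of the shortest-path tree in simple graphs with random edge weights. In the ranges of Theorem 2, the answer is exact up to a constant factor in terms of $n$, $m$ and $\mathbf{E}[\mathcal{L}]$, and up to $\mathcal{O}(\log^2n)$ for each unimodal in-degree sequence. For sequences with several modes, our upper and lower bounds can differ polynomially. We leave that case open.

Meyer [14] asked for work-efficient SSSP in polylogarithmic time on Web-like graphs. Section 4.4 shows that such an algorithm must either do more than relax edges of the input, for example by adding shortcuts, or use more structure than power-law in-degrees and small distances.
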